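# Estimating Frequency of Change Without a Constant-Rate Poisson Model

Claude

*Autonomous unpublished manuscript*

A monitor accesses a data source $n$ times and learns at each access only whether the source has changed since the previous one. Cho and Garcia-Molina gave a frequency estimator whose bias and variance tend to zero when the changes form a Poisson process of constant rate. We remove this assumption for a monitor that may place its accesses freely, without increasing their number or the monitoring period.

First, we give an estimator whose bias and variance tend to zero for every stationary ergodic change process with a finite second moment and no simultaneous changes. Under the constant-rate Poisson model, it has the same asymptotic mean squared error as theirs. Second, we consider Poisson changes whose rate varies arbitrarily in time, up to a fixed bound of $\rho$ changes per average access interval. We prove that the minimax mean squared error over all adaptive access policies is
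$$(1+o(1))\,\frac{3\rho^2}{4\pi^2}\,\frac{\log^2 n}{n}.$$
The same formula holds when the changes are an arbitrary subset of a Poisson process of rate $\rho$.

Key Words and Phrases: Change frequency estimation, point process, time-varying rate, minimax risk

## 1. INTRODUCTION

Web crawlers and data warehouses keep copies of sources that do not announce their updates. To decide how often to refresh a copy, such a client needs to know how often the source changes. Frequently its only evidence is whether two successive downloads differ.

Cho and Garcia-Molina [2003] showed how to use this evidence. Take the average access interval as the unit of time, and suppose that $\bar X$ of $n$ regular accesses find no change. Their estimator is
$$\hat r_0=-\log\frac{\bar X+0.5}{n+0.5}.$$
Their main result (Theorem 4.4 of that paper) states that $E[\hat r_0]\to r$ and $V[\hat r_0]\to0$ if the changes form a Poisson process of constant rate $r$. They examine non-Poisson changes by simulation, and they leave a changing rate as future work. Both cases raise real difficulties.

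(1) **Non-Poisson changes:** The logarithm accounts for missed changes only under the Poisson model.

EXAMPLE 1. The gaps between changes are independent gamma variables with shape 2 and mean 1, so $r=1$. A unit interval is free of changes with probability $2e^{-2}$. Hence $\hat r_0$ converges to $2-\log 2\approx1.31$. □

(2) **Changing rate:** Under regular access, no other estimator can repair the problem.

EXAMPLE 2. In each unit interval a fair coin sets the Poisson rate to 0 or 2, so the average frequency is 1. Regular accesses return independent bits, each showing no change with probability $(1+e^{-2})/2$. A constant rate of about $0.57$ produces bits with exactly the same distribution. □

Some irregular access is therefore necessary. In this paper we show that it is also sufficient, and we determine the accuracy that it allows. We assume throughout that the monitor chooses its access times and that no minimum spacing is imposed. Our contributions are the following:

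- We prove $E[\hat r]\to r$ and $V[\hat r]\to0$ for every stationary ergodic process with a finite second moment and no simultaneous changes (Theorem 4.3). The schedule is random but drawn in advance, and the estimator needs no knowledge of the process.
- We show that this generality has no first-order cost under the constant-rate Poisson model. One estimator, whose accesses are regular apart from a vanishing fraction, has both the above guarantee and the asymptotic mean squared error of $\hat r_0$ (Theorem 4.6).
- For an arbitrary time-varying Poisson rate bounded by $\rho$, we determine the asymptotic minimax error, including its constant (Theorem 5.1). A second, adaptive construction gives the upper bound. The lower bound covers every adaptive, randomized policy.

### 1.1 Related work

Most later work keeps the constant-rate Poisson model. Upadhyay et al. [2020] study which schedules identify the rate, and they give confidence intervals for a moment estimator. Avrachenkov et al. [2022] give online estimators for Poisson access, with expected error $O(n^{-1/2})$ for one of them. Bias correction for the same likelihood is studied in pooled testing [Hepworth and Biggerstaff 2017].

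Outside this model, Matloff [2005] gives nonparametric estimators that use last-modification dates, which we do not have. The work closest to ours is by Li et al. [2017]. They show that comparisons between suitably randomized downloads consistently estimate the age distribution of a non-Poisson source. The frequency is the density of that distribution at zero, so the insight that irregular access overcomes the Poisson assumption is theirs. Ron and Tsur [2016] study the worst-case cost of estimating the size of a set from emptiness queries, including queries on intervals. To our knowledge, no earlier work obtains a nearly parametric error for a freely varying rate from change bits, or a matching lower bound.

Several of our tools are known. That short intervals reveal the frequency is Korolyuk's theorem [Daley and Vere-Jones 2003]. Estimating a limit through differences between successive resolutions is the multilevel Monte Carlo method [Giles 2008], and we draw the level at random as Rhee and Glynn [2015] do. A squared logarithm also appears in a borderline case of Giles's upper bound. Our lower bound ends with the van Trees inequality, which Kipnis and Duchi [2022] apply to adaptive one-bit estimation of a mean.

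## 2. TAXONOMY OF SETTINGS

Three questions distinguish the settings that we study.

(1) **How are the access times chosen?** They may be *regular*, *drawn in advance*, or chosen *adaptively* from the bits seen so far. Example 2 rules out the first option. Section 4 uses the second, and Section 5 uses the third.

(2) **What is known about the changes?** Section 4 begins with no assumption and then specializes to stationary ergodic processes. Section 5 drops stationarity and assumes a bound on the rate.

(3) **Which frequency is wanted?** We estimate the number of changes that actually occurred, divided by the monitoring period. This quantity is defined without any model. For a stationary ergodic process it converges to the rate.

## 3. PRELIMINARIES

### 3.1 Changes and accesses

The change times form a locally finite random set $S\subset\mathbb R$. In particular, no two changes are simultaneous. The monitoring period is $(0,n]$, and we write
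$$S_n=S\cap(0,n],\qquad \bar r_n=|S_n|/n .$$
Let $Y(x,y]$ be 1 if $S_n$ meets $(x,y]$ and 0 otherwise.

The monitor holds a copy from time 0 and has a random seed independent of the changes. A *policy* chooses times $0=s_0\le s_1\le\dots\le s_n\le n$. Access $k$ returns the bit $X_k=Y(s_{k-1},s_k]$, and $s_k$ is a measurable function of the seed and $X_1,\dots,X_{k-1}$. We write $J_k=(s_{k-1},s_k]$ and $t_k=s_k-s_{k-1}$. An unused access has $t_k=0$. An *estimator* is a measurable function of the seed and the bits.

Our policies consist of small groups of accesses, which we call *probes*. Probes may overlap in time, because for any two access times $x<y$ the value $Y(x,y]$ is the maximum of the bits between them. A request outside $[0,n]$ is served at the nearer endpoint, which does not affect $Y$.

### 3.2 Models for the changes

We use three models.

- **Stationary model.** The set $S$ is stationary and ergodic under time shifts, and $E[|S\cap(0,1]|^2]<\infty$. Its rate is $r=E|S\cap(0,1]|$. By the mean ergodic theorem, $\bar r_n\to r$ in $L^2$.
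- **Changing rate, $\mathcal P_\rho$.** On $(0,n]$, the set $S$ is a Poisson process with an arbitrary measurable rate $0\le\lambda(t)\le\rho$.
- **Thinned changes, $\mathcal T_\rho$.** We have $S_n\subseteq\Pi$ for a Poisson process $\Pi$ of rate $\rho$, with $(S,\Pi)$ independent of the seed. The rule that selects $S_n$ may depend on all of $\Pi$.

The class $\mathcal T_\rho$ contains $\mathcal P_\rho$. By the thinning construction [Ogata 1981], it also contains the processes with conditional intensity at most $\rho$. For instance, the process of Example 1 lies in $\mathcal T_2$.

### 3.3 Measure of accuracy

The *minimax error* of a class $\mathcal C$ is
$$\mathcal R_n(\mathcal C)=\inf\ \sup_{\mathcal C}\ E[(\hat r-\bar r_n)^2],$$
where the infimum is over all policies and estimators. In $\mathcal P_\rho$ one may prefer the target $n^{-1}\int_0^n\lambda(t)\,dt$. It differs from $\bar r_n$ by at most $\sqrt{\rho/n}$ in $L^2$, so the results of Section 5 hold for either target. Logarithms are natural unless a base is shown.

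## 4. ESTIMATION OF FREQUENCY: ARBITRARY CHANGES

### 4.1 A first attempt: short intervals

A short interval seldom hides a second change. To make this precise, define the frequency visible at resolution $h$ by
$$\varphi(h)=\frac1{nh}\int_{\mathbb R}Y(x-h,x]\,dx .$$
Let $G(h)$ be the number of gaps shorter than $h$ between consecutive points of $S_n$.

**LEMMA 4.1.** *For every $S$ and all $h,v>0$,*
$$0\le\bar r_n-\varphi(h)\le G(h)/n, \tag{1}$$
$$\frac1{nh}\int_{\mathbb R} Y(x-h,x]\;Y(x,x+vh]\,dx=\varphi(h)+v\varphi(vh)-(1+v)\varphi((1+v)h). \tag{2}$$

PROOF. Assign each $x$ with $Y(x-h,x]=1$ to the last change at or before $x$. A change followed by a gap $g$ receives a set of length $\min(g,h)$, where $g=\infty$ for the final change. Thus $n\varphi(h)=\sum\min(g/h,1)$, which gives (1). For (2), integrate the identity
$$Y(x-h,x]\;Y(x,x+vh]=Y(x-h,x]+Y(x,x+vh]-Y(x-h,x+vh].\qquad\square$$

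We could estimate $\varphi(h)$ from isolated intervals of length $h$. Even for a Poisson process, this has bias of order $h$ and variance of order $1/(nh)$. Its best mean squared error is then of order $n^{-2/3}$.

### 4.2 The two-interval estimator

Equation (2) offers a better route. With $v=1$, it expresses $\varphi(h)-\varphi(2h)$ through the event that *two adjacent intervals both contain a change*. No independence is involved. When this event is rare, the difference can be estimated with small variance, and we can add the differences over many resolutions.

For $n\ge3$, put $L=\lceil\frac12\log_2n\rceil$ and $m=\lfloor n/3\rfloor$. Run $m$ independent probes of the following form.

1. Draw $j$ uniformly from $\{0,\dots,L\}$ and $x$ uniformly from $(0,n+1)$. Set $h=2^{-j}$.
2. Access the source at $x-h$, $x$ and $x+h$.
3. If $j=0$, record $Z=Y(x-1,x]$. Otherwise record $Z=Y(x-h,x]\;Y(x,x+h]/(2h)$.

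The estimator $\hat r_A$ is the average of the $m$ values
$$W=\frac{(n+1)(L+1)}{n}\,Z.$$

(1) **How large are the bias and the variance?** The following bounds hold for each individual sequence of changes.

**THEOREM 4.2.** *For every $S$ and $n\ge 3$,*
$$0\le\bar r_n-E[\hat r_A\mid S]\le\frac{G(n^{-1/2})}n,\qquad V[\hat r_A\mid S]\le\frac{6(L+1)}{\sqrt n}\,\bar r_n .$$

PROOF. Given $S$ and $j$, the mean of $\frac{n+1}nZ$ is $\varphi(1)$ if $j=0$. By (2), it is $\varphi(2^{-j})-\varphi(2^{1-j})$ if $j\ge1$. The sum telescopes to $E[W\mid S]=\varphi(2^{-L})$. Since $2^{-L}\le n^{-1/2}$, the first claim follows from (1).

Given $S$, the probes are independent, and $0\le Z\le2^{L-1}\le\sqrt n$. Hence
$$V[\hat r_A\mid S]\le\frac{E[W^2\mid S]}m\le\frac{(n+1)(L+1)\sqrt n}{nm}\,E[W\mid S].$$
Now use $E[W\mid S]\le\bar r_n$ and $n+1\le6m$. □

(2) **Does the estimator converge?** We obtain the conclusion of Cho and Garcia-Molina's theorem without its Poisson hypothesis.

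**THEOREM 4.3.** *For every process in the stationary model, $\lim_{n\to\infty}E[\hat r_A]=r$ and $\lim_{n\to\infty}V[\hat r_A]=0$.*

PROOF. Let $G_i(h)$ count the changes in $(i-1,i]$ that are followed by another point of $S$ at distance less than $h$. Then $G(h)\le\sum_{i\le n}G_i(h)$. By stationarity and Minkowski's inequality, $\|G(h)/n\|_2\le\|G_1(h)\|_2$.

The variable $G_1(h)$ is at most $|S\cap(0,1]|$, and it vanishes for all small $h$ because $S$ is locally finite. Dominated convergence gives $\|G_1(h)\|_2\to0$ as $h\to0$. By Theorem 4.2,
$$E[(\hat r_A-\bar r_n)^2]\le\|G_1(n^{-1/2})\|_2^2+\frac{6(L+1)r}{\sqrt n}\longrightarrow0 .$$
Since $\bar r_n\to r$ in $L^2$, we have $\hat r_A\to r$ in $L^2$. Both claims follow. □

(3) **How fast does it converge?** A bound on the rate limits the number of short gaps.

**LEMMA 4.4.** *For fixed $\rho,c>0$, we have $E[G(cn^{-1/2})^2]=O(n)$ uniformly over $\mathcal T_\rho$.*

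PROOF. See Appendix A. □

**COROLLARY 4.5.** *For fixed $\rho$, we have $E[(\hat r_A-\bar r_n)^2]=O(\log^2n/n)$ uniformly over $\mathcal T_\rho$.*

PROOF. By Theorem 4.2 and Lemma 4.4, the squared conditional bias has mean $O(1/n)$. Two adjacent intervals of length $h$ both meet $\Pi$ with probability at most $\rho^2h^2$, so $E[Z^2]\le\max(1,\rho^2/4)$. The mean conditional variance is therefore at most $E[W^2]/m=O(L^2/n)$. □

### 4.3 Keeping the accuracy of the Poisson estimator

If the constant-rate model is correct, we would like to retain the accuracy of $\hat r_0$. For large $n$, let $n_1=\lceil n/\log n\rceil$. Compute $\hat r_A$ on $(0,n_1]$, with $n_1$ in place of $n$. Then access the source at $n_1+1,\dots,n$, and compute $\hat r_0$ from the $n_2=n-n_1-1$ unit intervals between these accesses. Define $\hat r_H$ as the point of
$$[\hat r_A-1/\log n,\ \hat r_A+1/\log n]$$
nearest to $\hat r_0$.

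**THEOREM 4.6.** *For every process in the stationary model, $E[\hat r_H]\to r$ and $V[\hat r_H]\to0$. For a Poisson process of constant rate $r>0$, moreover,*
$$\lim_{n\to\infty}nE[(\hat r_H-r)^2]=\lim_{n\to\infty}nE[(\hat r_0-r)^2]=e^r-1 .$$
*The limit for $\hat r_0$ is the same if it is given all $n$ accesses.*

PROOF. See Appendix A. □

## 5. ESTIMATION OF FREQUENCY: CHANGING RATE

Corollary 4.5 loses a factor of $\log^2n$ against the constant-rate model. Our main theorem shows that this loss is unavoidable and determines its coefficient.

**THEOREM 5.1.** *For every fixed $\rho>0$,*
$$\lim_{n\to\infty}\frac{n\,\mathcal R_n(\mathcal P_\rho)}{\log^2n}=\lim_{n\to\infty}\frac{n\,\mathcal R_n(\mathcal T_\rho)}{\log^2n}=\frac{3\rho^2}{4\pi^2}.$$

Since $\mathcal P_\rho\subseteq\mathcal T_\rho$, it suffices to prove the upper bound for $\mathcal T_\rho$ (Theorem 5.3) and the lower bound for $\mathcal P_\rho$ (Theorem 5.4). Both proofs involve the function $\kappa(z)=\log(1+1/z)$. Substituting $y=\kappa(z)$ and integrating by parts gives
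$$\int_0^\infty\kappa(z)^2\,dz=\int_0^\infty\frac{2y}{e^y-1}\,dy=\frac{\pi^2}3. \tag{3}$$

### 5.1 An improved estimator: follow-up accesses

We improve the probe in two ways. It examines a run of consecutive intervals, so that each interval costs about one access. Also, after detecting a change, it measures the time to the next change closely. Detections are rare, so these follow-up accesses cost little.

Fix an integer $M\ge1$, and let $v_j=j/M$ for $0\le j\le M^2$. Let $\kappa_M$ equal the average of $\kappa$ on each $(v_{j-1},v_j]$, and let it be zero beyond $M$. Put $w=\kappa_M/\int\kappa_M^2$. Then $w$ is bounded and nonincreasing, and
$$\int w\kappa=1,\qquad\int w^2=\frac1{\int\kappa_M^2}\longrightarrow\frac3{\pi^2}\quad(M\to\infty). \tag{4}$$
The limit follows from (3), Jensen's inequality and Fatou's lemma.

Write $w=\sum_{j=1}^{M^2}c_j\mathbf 1_{(0,v_j]}$ with $c_j\ge0$, and define
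$$U_h(x)=Y(x-h,x]\sum_jc_j\,Y(x,x+v_jh].$$
If the next change after $x$ is at distance $d$, then $U_h(x)=Y(x-h,x]\,w(d/h)$.

Let $\xi$ be a random variable with density
$$\frac1s\sum_jc_j\big(\mathbf 1\{1<s<1+v_j\}+v_j\mathbf 1\{v_j<s<1+v_j\}\big).$$
This is a probability density by (4), because $\log(1+v)+v\log(1+1/v)=\int_0^v\kappa$. Its support lies in $[1/M,M+1]$. The next identity replaces the telescoping sum of Section 4.

**LEMMA 5.2.** *For every $S$ and $0<h_0<1$,*
$$E_\xi[\varphi(h_0\xi)]=E_\xi[\varphi(\xi)]+\int_{h_0}^1\Big(\frac1{nh}\int_{\mathbb R}U_h(x)\,dx\Big)\frac{dh}h .$$

PROOF. By (2), the expression in parentheses equals
$$\sum_jc_j\Big(\big[\varphi(h)-\varphi((1+v_j)h)\big]+v_j\big[\varphi(v_jh)-\varphi((1+v_j)h)\big]\Big).$$
For $0<p<q$, a change of variables gives
$$\int_{h_0}^1[\varphi(ph)-\varphi(qh)]\,\frac{dh}h=\int_p^q[\varphi(h_0s)-\varphi(s)]\,\frac{ds}s .$$
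Apply this to each square bracket. □

Set $h_0=n^{-1/2}$, $\ell=\frac12\log n$ and $n'=n+M+1$. We use independent probes of two kinds. Each draws its position $x$ uniformly from $(-M-1,n)$.

- **Coarse probes.** There are $m_0=\lceil n/\log n\rceil$ of these. Each draws $\xi$, accesses the source at $x$ and $x+\xi$, and records $Z_0=Y(x,x+\xi]/\xi$.
- **Fine probes.** There are $m_1=\lfloor n/(M+2)\rfloor$ of these. Each draws $h$ with density $1/(\ell h)$ on $[h_0,1]$ and accesses the source at $x_i=x+ih$ for $0\le i\le M$. Whenever $Y(x_{i-1},x_i]=1$, it adds accesses at $x_i+v_jh$ for $1\le j\le M^2$. It records
$$Z_1=\frac\ell{Mh}\sum_{i=1}^MU_h(x_i).$$

Follow-up accesses come after the detection that triggers them, so the monitor can carry them out. Let $\tilde r=(n'/n)(\bar Z_0+\bar Z_1)$, where the bars denote averages over probes. If the probes request at most $n$ accesses, we set $\hat r_B=\tilde r$. Otherwise the monitor stops after $n$ accesses and returns $\hat r_B=0$. Neither the policy nor the estimator uses $\rho$.

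**THEOREM 5.3.** *For fixed $M$ and $\rho$,*
$$\limsup_{n\to\infty}\frac n{\log^2n}\sup_{\mathcal T_\rho}E[(\hat r_B-\bar r_n)^2]\le\frac{M+2}{4M}\,\rho^2\int w^2 .$$
*The right side tends to $3\rho^2/(4\pi^2)$ as $M\to\infty$.*

PROOF. Implied constants depend only on $M$ and $\rho$.

*Bias.* The ranges of $x$ and of each $x_i$ cover all positions that contribute to the integrals defining $\varphi(\xi)$ and $\int U_h$, respectively. Hence Lemma 5.2 gives $E[\tilde r\mid S]=E_\xi[\varphi(h_0\xi)]$. By (1), this differs from $\bar r_n$ by at most $G((M+1)h_0)/n$. By Lemma 4.4, the squared conditional bias has mean $O(1/n)$.

*Variance.* Given $S$, the probes are independent, so
$$E\,V[\tilde r\mid S]\le(n'/n)^2\big(E[Z_0^2]/m_0+E[Z_1^2]/m_1\big).$$
Since $Z_0\le M$, the first term is $O(\log n/n)$.

For the second term, fix $x$ and $h$. Replacing $S_n$ by $\Pi$ can only increase each $U_h(x_i)$. The parts of $\Pi$ before and after $x_i$ are independent, so
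$$E[U_h(x_i)^2]\le\rho h\int_0^\infty w(y/h)^2\rho e^{-\rho y}\,dy\le\rho^2h^2\int w^2 .$$
For $i<k$, a nonzero product $U_h(x_i)U_h(x_k)$ requires points in the three disjoint intervals $(x_{i-1},x_i]$, $(x_{k-1},x_k]$ and $(x_k,x_k+Mh]$. Its mean is therefore $O(h^3)$. Since $E[h]\le1/\ell$, we obtain
$$E[Z_1^2]\le\frac{\ell^2\rho^2}M\int w^2+O(\ell).$$
Together with the bias bound, this proves the claimed inequality for $\tilde r$.

*Budget.* For large $n$, the accesses other than follow-ups number at most
$$2m_0+(M+1)m_1\le n-\frac n{M+3}.$$
A fine probe makes at most $M^3$ follow-up accesses. Given $S$ and $h$, each of its intervals contains a change with probability at most $h\bar r_n$. Its conditional mean number of follow-ups is therefore at most $M^3\bar r_n/\ell$.

If $\bar r_n\le2\rho$, the total number of follow-ups has conditional mean $O(n/\log n)$ and conditional variance $O(n)$. By Chebyshev's inequality, the budget is then exceeded with probability $O(1/n)$. If $\bar r_n>2\rho$, then $\bar r_n\le2(|\Pi\cap(0,n]|/n-\rho)$, so $E[\bar r_n^2\mathbf 1\{\bar r_n>2\rho\}]\le4\rho/n$. Returning 0 when the budget is exceeded thus adds $O(1/n)$ to the mean squared error.

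The last claim follows from (4). □

### 5.2 No policy does better

**THEOREM 5.4.** *For every fixed $\rho>0$,*
$$\liminf_{n\to\infty}\frac{n\,\mathcal R_n(\mathcal P_\rho)}{\log^2n}\ge\frac{3\rho^2}{4\pi^2}.$$

PROOF. See Appendix B. □

The idea is to add weak random bursts of many different lengths to a constant rate $\mu$. We lower the base rate so that long intervals look as they did before. The extra changes then hide next to other changes, and each of about $\frac12\log n$ scales hides a frequency of order $n^{-1/2}$.

The main trace of the bursts is a slightly higher rate just after a change. The monitor knows only the interval in which that change occurred, and averaging over its position produces $\kappa$. Equation (3) then limits the information per access, however the later accesses are placed. With probability tending to one, the rates in this construction stay within $1/\log n$ of $\mu$. Thus even vanishing fluctuations force the factor $\log^2n$.

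## 6. CONCLUSION

A monitor that controls its access times does not need the constant-rate Poisson model to estimate a change frequency. Pairs of adjacent intervals measure the changes missed at each resolution. This gives vanishing bias and variance throughout the stationary model. For an arbitrary rate bounded by $\rho$, the minimax mean squared error is asymptotic to $3\rho^2\log^2n/(4\pi^2n)$.

### 6.1 Future work

(1) **Schedules drawn in advance.** Corollary 4.5 and Theorem 5.4 show that such schedules achieve the optimal order. We have not determined their optimal constant.

(2) **Moderate sample sizes.** Theorem 5.1 is asymptotic, and the error terms in our proof decay slowly. Our probes also use intervals as short as order $n^{-1/2}$. We have not evaluated them on real data or under a minimum spacing between accesses.

## A. PROOFS FOR SECTION 4

PROOF OF LEMMA 4.4. Let $g=cn^{-1/2}$. Take two grids of mesh $2g$, offset from each other by $g$. Two points at distance less than $g$ share a cell in at least one grid. So $G(g)$ is at most the sum of $\binom N2$ over the cells of both grids that meet $(0,n]$, where $N$ is the number of points of $\Pi$ in the cell.

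Each grid contributes $O(n/g)$ independent terms, each with mean and variance $O(g^2)$. Its sum therefore has mean and variance $O(\sqrt n)$, and second moment $O(n)$. □

PROOF OF THEOREM 4.6. Put $\eta=1/\log n$. The first claim follows from Theorem 4.3, because $|\hat r_H-\hat r_A|\le\eta$.

Now let $S$ be Poisson of rate $r$. Call an event *negligible* if its probability is $O(n^{-k})$ for every $k$. With $G$ computed on $(0,n_1]$, the following events are negligible.

1. $|\bar r_{n_1}-r|>\eta/6$, by the Chernoff bound.
2. $\bar r_{n_1}\le2r$ and $G(n_1^{-1/2})>\eta n_1/6$. Here $G$ is at most the number of gaps shorter than $n_1^{-1/2}$ among the first $\lceil2rn_1\rceil$ gaps. That number is binomial with mean $O(\sqrt{n_1})$, so Hoeffding's inequality applies.
3. $\bar r_{n_1}\le2r$ and $|\hat r_A-E[\hat r_A\mid S]|>\eta/6$. Given such an $S$, the values $W$ are independent, lie in $[0,B]$ with $B=O(\sqrt{n_1}\log n)$, and have variance at most $2rB$. Bernstein's inequality bounds the probability by $2\exp(-\Omega(n_1\eta^2/B))$.
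4. $|\bar X/n_2-e^{-r}|>n^{-1/3}$, by Hoeffding's inequality.

Outside these events and for large $n$, Theorem 4.2 gives $|\hat r_A-r|\le\eta/2$. Taylor's formula gives, uniformly,
$$\hat r_0-r=-(1+o(1))\,e^r(\bar X/n_2-e^{-r})+O(1/n).$$
In particular $|\hat r_0-r|\le\eta/2$, so $\hat r_H=\hat r_0$.

All the estimators are bounded by $O(n)$, so negligible events contribute $o(1/n)$ to the mean squared errors. Finally, $e^{2r}V[\bar X/n_2]=(e^r-1)/n_2$ and $n_2/n\to1$. The calculation for $\hat r_0$ is unchanged with $n$ in place of $n_2$. □

## B. PROOF OF THE LOWER BOUND

We use two published results.

- **Mecke's formula** [Last and Penrose 2017, Theorem 4.1]. If $\omega$ is a Poisson process with finite nonatomic intensity measure $\sigma$ and $F\ge0$ is measurable, then $E\sum_{b\in\omega}F(b,\omega)=\int E[F(b,\omega\cup\{b\})]\,\sigma(db)$.
- **The van Trees inequality** [Gill and Levit 1995]. Let $Q_\theta$, $0\le\theta\le\Theta$, be laws on a finite set with positive, continuously differentiable probabilities and Fisher information at most $\mathcal I$. Under the prior density $(2/\Theta)\sin^2(\pi\theta/\Theta)$, every estimator of $\theta$ has average squared error at least $1/(\mathcal I+4\pi^2/\Theta^2)$.

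Fix $0<\mu<\rho$ and $\Theta>0$, and let $n$ be large. All $O$ and $o$ terms depend only on $\mu,\rho,\Theta$. In particular, they are uniform over $\theta\in[0,\Theta]$, policies, seeds and histories. Terms with $t_k=0$ are omitted from all sums. For an interval, $|\cdot|$ denotes length.

### B.1 A random rate

Put
$$\varepsilon=n^{-1/2},\qquad\delta=\frac1{\log^2n},\qquad a=\varepsilon\log^5n,\qquad\nu_0(dh)=\frac{2\varepsilon}{\delta^2h^3}\,dh\quad\text{on }[a,\delta].$$
Then
$$\int h\,\nu_0(dh)\le\frac2{\log n},\qquad\delta^2\int h^2\,\nu_0(dh)=(1+o(1))\,\varepsilon\log n. \tag{5}$$

A *burst* is an interval $b=(z,z+h]$. Let $\nu(db)=dz\,\nu_0(dh)$ with $z\in(-1,n)$, and let $\omega$ be a Poisson process of bursts with intensity $\theta\nu$. Given $\omega$, the changes are Poisson with rate
$$\lambda(t)=\mu_\theta+\delta\,\#\{b\in\omega:t\in b\},\qquad\mu_\theta=\mu-\theta\int(1-e^{-\delta h})\,\nu_0(dh).$$
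By (5), $\mu_\theta=\mu-O(\delta/\log n)$. Also $E[\bar r_n]=\mu+\theta\beta$, where
$$\beta=\int(\delta h-1+e^{-\delta h})\,\nu_0(dh)=(1+o(1))\frac{\log n}{2\sqrt n}. \tag{6}$$
Conditioning on $\omega$ gives
$$V[\bar r_n]\le\frac{\mu+\theta\beta}n+\frac{\theta\delta^2}n\int h^2\,\nu_0(dh)=O(1/n). \tag{7}$$

A Poisson variable of bounded mean exceeds $\log n$ with probability smaller than every fixed power of $1/n$. The number of bursts meeting a given interval of length $a$ is Poisson, with mean at most $4\Theta/\log n$. Covering $(0,n]$ by such intervals shows that, with probability $1-o(1)$,
$$\lambda(t)\le\mu+1/\log n\le\rho\quad\text{for all }t\in(0,n]. \tag{8}$$
Given (8), with probability $1-o(1)$ every interval $(i-1,i]$, $1\le i\le n$, contains at most $\log n$ changes.

Now take any policy. We *halt* it, leaving its remaining accesses unused, as soon as some interval $(y,y+1]$ meets more than $K=2\log n+2$ intervals $J_i$ with $X_i=1$. All but two of those intervals lie inside $(y,y+1]$, which must then contain more than $2\log n$ changes. Halting therefore has probability $o(1)$.

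In Sections B.2 and B.3 we fix the seed and study the halted policy. We write $P_\theta$ for the law of its bits.

### B.2 A simpler law for the bits

For $s\ge0$, define
$$C(s)=2\int_a^\delta(h-s)_+\,h^{-3}\,dh .$$
Then $C(s)\le\min(1/s,2/a)$, and $C(s)=0$ for $s\ge\delta$. For $0<x<y\le n$,
$$\delta^2\,\nu\{b:x,y\in b\}=\varepsilon\, C(y-x). \tag{9}$$
Put
$$f_i(y)=\frac{\mathbf 1\{y>s_i\}}{t_i}\int_{J_i}C(y-x)\,dx,\qquad u_k=\frac1\mu\sum_{i<k}X_i\int_{J_k}f_i(y)\,dy .$$
Both $f_k$ and $u_k$ are determined by $X_1,\dots,X_{k-1}$. Define a second law $Q_\theta$ for the bits by
$$Q_\theta\{X_k=0\mid X_1,\dots,X_{k-1}\}=e^{-\psi_k},\qquad\psi_k=\mu t_k+\theta\varepsilon u_k .$$
By the halting rule, at most $K$ of the terms $X_if_i(y)$ with $i<k$ are nonzero at any $y\in J_k$. Hence $\varepsilon u_k\le2K\varepsilon t_k/(\mu a)$, and
$$\mu t_k\le\psi_k\le(\mu+o(1))\,t_k. \tag{10}$$

**LEMMA B.1.** *Consider any law of the bits under which $p_k=\Pr\{X_k=1\mid X_1,\dots,X_{k-1}\}$ always satisfies $p_k\le\mu't_k$, where $\mu'=\mu+o(1)$. Then*
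$$E\sum_k\frac{u_k^2}{t_k}\le(1+o(1))\frac{\pi^2n}{3\mu}.$$

PROOF. Let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. The function $f_i$ vanishes on $J_k$ for $i\ge k$, so the Cauchy–Schwarz inequality gives
$$\sum_k\frac{u_k^2}{t_k}\le\frac1{\mu^2}\Big\|\sum_iX_if_i\Big\|^2 .$$
We split $X_i$ into $X_i-p_i$ and $p_i$.

Since $C(s)\le1/s$, we have $f_i(s_i+y)\le\kappa(y/t_i)/t_i$ for $y>0$. By (3), $\|f_i\|^2\le\pi^2/(3t_i)$. The terms $(X_i-p_i)f_i$ are martingale differences, so
$$E\Big\|\sum_i(X_i-p_i)f_i\Big\|^2\le E\sum_ip_i\|f_i\|^2\le\frac{\pi^2\mu'n}3 .$$

Next, let $s(y)$ be the last of $s_0,\dots,s_n$ that is strictly smaller than $y$. Then
$$\sum_ip_if_i(y)\le\mu'\int_0^{s(y)}C(y-x)\,dx\le\mu'\log_+\frac\delta{y-s(y)} .$$
Since $\int_0^\delta\log^2(\delta/y)\,dy=2\delta$, the squared norm of this sum is at most $2\mu'^2\delta(n+1)=o(n)$. Minkowski's inequality completes the proof. □

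The score of $Q_\theta$ is a sum of martingale differences. By (10) and Lemma B.1, its Fisher information is
$$E_{Q_\theta}\sum_k\frac{\varepsilon^2u_k^2}{e^{\psi_k}-1}\le\frac{\varepsilon^2}\mu E_{Q_\theta}\sum_k\frac{u_k^2}{t_k}\le(1+o(1))\frac{\pi^2}{3\mu^2}. \tag{11}$$

### B.3 The two laws are close

**LEMMA B.2.** *Write $P_\theta\{X_k=0\mid X_1,\dots,X_{k-1}\}=e^{-\alpha_k}$. Then*
$$\alpha_k\le(\mu+o(1))\,t_k,\qquad|\alpha_k-\psi_k|\le o(\varepsilon)\,\big(u_k+\sqrt{t_k}\big).$$

PROOF. Fix a history $X_1,\dots,X_{k-1}$ with $t_k>0$. This fixes $J_1,\dots,J_k$. Let $\Lambda_i=\int_{J_i}\lambda$. Given $\omega$, the history has probability
$$\mathcal L(\omega)=\prod_{i<k}(1-e^{-\Lambda_i})^{X_i}\,e^{-(1-X_i)\Lambda_i}.$$

*Step 1: a formula for $\alpha_k$.* Put $H(\omega)=\sum_{b\in\omega}|b\cap J_k|$ and $D_b=\mathcal L(\omega\cup\{b\})/\mathcal L(\omega)$. For $0\le\tau\le\delta$, let $E_\tau$ denote expectation after reweighting the law of $\omega$ in proportion to $\mathcal Le^{-\tau H}$. Mecke's formula gives, for measurable $g\ge0$,
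$$E_\tau\sum_{b\in\omega}g(b)=\theta\int g(b)\,e^{-\tau|b\cap J_k|}\,E_\tau[D_b]\,\nu(db). \tag{12}$$
By Bayes' rule,
$$\alpha_k=\mu_\theta t_k-\log\frac{E[\mathcal Le^{-\delta H}]}{E[\mathcal L]}=\mu_\theta t_k+\int_0^\delta E_\tau[H]\,d\tau .$$
Applying (12) to $H$, we get
$$\alpha_k=\mu_\theta t_k+\theta\int\big(1-e^{-\delta|b\cap J_k|}\big)\bar D_b\,\nu(db), \tag{13}$$
where $\bar D_b$ is a weighted average of $E_\tau[D_b]$ over $\tau\in[0,\delta]$.

*Step 2: the effect of one burst.* Let $d_i=\delta|b\cap J_i|$ and
$$A_b=\sum_{i<k}X_i\frac{|b\cap J_i|}{t_i}.$$
The halting rule gives $A_b\le K$, so $\delta A_b=o(1)$. Direct calculation gives
$$D_b=\prod_{i<k,\ X_i=0}e^{-d_i}\prod_{i<k,\ X_i=1}\Big(1+\frac{1-e^{-d_i}}{e^{\Lambda_i}-1}\Big).$$
Since $\Lambda_i\ge\mu_\theta t_i$,
$$D_b\le e^{\delta A_b/\mu_\theta}\le1+(1+o(1))\,\delta A_b/\mu\le2. \tag{14}$$

Put $\mu'=\mu+4\Theta\delta/\log n$. By (5), $\int|b\cap J_i|\,\nu(db)\le2t_i/\log n$ for each $i\le k$. Thus (13) and (14) give $\alpha_k\le\mu't_k$, which is the first claim. Similarly, (12) and (14) give $E_\tau[\Lambda_i]\le\mu't_i$. By the inequality $1/(e^x-1)\ge1/x-1/2$ and Jensen's inequality,
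$$E_\tau\Big[\frac1{e^{\Lambda_i}-1}\Big]\ge\frac1{\mu't_i}-\frac12 .$$

The first product in $D_b$ is at least $e^{-\delta|b|}$. For the second we use $\prod(1+x_i)\ge1+\sum x_i$ for $x_i\ge0$, together with $(1-\delta)d_i\le1-e^{-d_i}\le d_i$. This yields
$$E_\tau[D_b]\ge e^{-\delta|b|}\Big(1+\frac{(1-\delta)\delta A_b}{\mu'}-\frac{\delta|b|}2\Big).$$
Combining this bound with (14),
$$\big|\bar D_b-1-\delta A_b/\mu\big|\le o(1)\,\delta A_b+2\delta|b|. \tag{15}$$
If $b$ meets $J_k$ but does not contain $s_{k-1}$, then $\bar D_b=1$ and $A_b=0$ exactly.

*Step 3: integration over bursts.* Since $\int|b\cap J_k|\,dz=ht_k$, the definition of $\mu_\theta$ turns (13) into $\alpha_k=\mu t_k+\theta(I_1+I_2)$, where
$$I_1=\int\Big[\big(1-e^{-\delta|b\cap J_k|}\big)-\frac{|b\cap J_k|}{|b|}\big(1-e^{-\delta|b|}\big)\Big]\nu(db),$$
$$I_2=\int\big(1-e^{-\delta|b\cap J_k|}\big)(\bar D_b-1)\,\nu(db).$$

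Both integrands vanish outside the set $\mathcal B$ of bursts containing $s_{k-1}$ or $s_k$. For each length $h$, the positions of these bursts have measure at most $2h$. Also $|b\cap J_k|\le\sqrt{ht_k}$. Hence
$$\Delta:=\delta^2\int_{\mathcal B}|b|\,|b\cap J_k|\,\nu(db)\le4\varepsilon\sqrt{t_k}\int_a^\delta h^{-1/2}\,dh\le8\varepsilon\sqrt{\delta t_k}.$$

For $0<x\le|b|$, the ratio $(1-e^{-\delta x})/x$ lies between $\delta-\delta^2|b|/2$ and $\delta$. This gives $|I_1|\le\Delta$. Together with (15), it also gives
$$I_2=(1+o(1))\frac{\delta^2}\mu\int|b\cap J_k|\,A_b\,\nu(db)+O(\Delta)=(1+o(1))\,\varepsilon u_k+O(\Delta),$$
where the last equality is (9) integrated over $J_i\times J_k$. Since $\delta\to0$, the second claim follows. □

A bit that is zero with probability $e^{-\alpha}$ is a function of a Poisson variable of mean $\alpha$. The Kullback–Leibler divergence between two such bits, with parameters $\alpha$ and $\psi$, is therefore at most
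$$\alpha\log(\alpha/\psi)-\alpha+\psi\le(\alpha-\psi)^2/\psi .$$
By Lemma B.2, Lemma B.1 applies to $P_\theta$. The chain rule and (10) now give
$$\mathrm{KL}(P_\theta\,\|\,Q_\theta)\le E_{P_\theta}\sum_k\frac{(\alpha_k-\psi_k)^2}{\mu t_k}\le o(\varepsilon^2)\Big(E_{P_\theta}\sum_k\frac{u_k^2}{t_k}+n\Big)=o(1).$$
By Pinsker's inequality, $P_\theta$ and $Q_\theta$ are at total variation distance $o(1)$.

### B.4 Proof of Theorem 5.4

Let a policy and an estimator $\hat r$ have mean squared error at most $R$ throughout $\mathcal P_\rho$. If the policy is not halted, let $\hat\theta$ be the point of $[0,\Theta]$ nearest to $(\hat r-\mu)/\beta$. Otherwise let $\hat\theta=0$. This is a function of the seed and the bits of the halted policy. Expectations from now on include the seed.

With probability $1-o(1)$, condition (8) holds and the policy is not halted. In that case
$$|\hat\theta-\theta|\le\frac{|\hat r-\bar r_n|+|\bar r_n-\mu-\theta\beta|}\beta .$$
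In every case $|\hat\theta-\theta|\le\Theta$. Given any $\omega$ that satisfies (8), the change process belongs to $\mathcal P_\rho$. So (6) and (7) imply
$$\big(E_{P_\theta}[(\hat\theta-\theta)^2]\big)^{1/2}\le\sqrt R/\beta+o(1).$$
The loss is bounded, so the same inequality holds under $Q_\theta$ by Section B.3.

Apply the van Trees inequality with (11) for each seed, and then average over the seed. We obtain
$$\frac{\sqrt R}\beta\ge\Big(\frac{\pi^2}{3\mu^2}+\frac{4\pi^2}{\Theta^2}\Big)^{-1/2}-o(1).$$
By (6),
$$\liminf_{n\to\infty}\frac{n\,\mathcal R_n(\mathcal P_\rho)}{\log^2n}\ge\frac14\Big(\frac{\pi^2}{3\mu^2}+\frac{4\pi^2}{\Theta^2}\Big)^{-1}.$$
Letting $\Theta\to\infty$ and $\mu\to\rho$ completes the proof. □
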